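# SHARP BOUNDS AND EXACT VALUES FOR THE BEST RANK-1 APPROXIMATION RATIO OF A COMPLEX TENSOR SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract:** The best rank-1 approximation ratio App of a tensor space is the least quotient of the spectral norm by the Frobenius norm. Consider the complex $n_1\times\cdots\times n_{d-2}\times m\times n$ tensor space, where $d\ge3$ and all $n_i\ge2$, and let $\ell=n_1\cdots n_{d-2}$. For $n\le \ell m$ we prove that
$$\mathrm{App}^{-2}\le\frac{\ell(\ell-1)m+2n}{\ell+1}.$$
Equality holds if and only if $n\ge(\ell-1)m/2$ and $\ell(\ell+1)/2$ divides $\ell m-n$, and we classify the tensors that attain it. Throughout the range $(\ell-1)m/2\le n\le\ell m$, the two sides differ by at most a constant depending only on $\ell$. As a result, $\mathrm{App}^{-2}$ is determined to within $1$ for every complex $2\times m\times n$ and $3\times m\times n$ space, and exactly for infinitely many of them. In particular, the ratio of the complex $3\times3\times3$ space is $1/\sqrt6$. The proof rests on a sharp bound for the number of large eigenvalues of a block-positive matrix. For $\ell\times m\times n$ spaces with $\ell\ge4$ and $m\le n<(\ell-1)m/2$, we obtain two-sided bounds, and exact values for special pairs $(m,n)$.

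**Key words:** *tensor approximation, best rank-1 approximation ratio, block-positive matrix, orthogonal rank, geometric measure of entanglement*

**Mathematics Subject Classification:** *15A18; 15A60; 15A69; 81P40*

## 1 Introduction

Qi [14] introduced the best rank-1 approximation ratio of a tensor space in order to bound the convergence rate of the greedy rank-1 update algorithm. For $n_1\le\cdots\le n_d$ he gave the lower bound $1/\sqrt{n_1\cdots n_{d-1}}$ and asked for the exact value. Over the complex field, the number $1-\mathrm{App}^2$ is also the largest geometric measure of entanglement of a pure state in the space [18].

Over the real field, infinite families of exact values are known. Kong and Meng [10] used the maximal orthogonal rank to show that the ratio of the real $2\times n\times n$ space is $1/\sqrt{2n}$ for even $n$ and $1/\sqrt{2n-1}$ for odd $n$. Li, Nakatsukasa, Soma and Uschmajew [12] characterized the spaces in which Qi's bound is attained, and connected them with the Hurwitz problem. Agrachev, Kozhasov and Uschmajew [1] settled the real $3\times3\times3$ space.

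Much less is known over the complex field. Kong and Meng [10] observed that the real and complex ratios differ for $2\times2\times2$ tensors. The complex value for this space is $2/3$ [2], and for the $2\times2\times2\times2$ space it is $\sqrt2/3$ [3]. Qi's bound is attained when $n_d\ge n_1\cdots n_{d-1}$ [12]. It is not attained when $n_d<n_{d-2}n_{d-1}$, but the proof in [12] does not measure the gap. For the $3\times3\times3$ space, a numerical search by Steinberg and Gühne [16] pointed to the antisymmetric tensor as the extremal one. Table 1.1 collects the earlier results, stated for $\mathrm{App}^{-2}$.

In this paper we prove an inequality for complex spaces of every order that is attained in infinitely many of them. Write the dimensions as $n_1,\dots,n_{d-2},m,n$, and put
$$\ell=n_1\cdots n_{d-2},\qquad \beta=\frac{\ell(\ell-1)m+2n}{\ell+1},\qquad c_\ell=\max\Big\{1,\tfrac12\big\lfloor \ell^2/4\big\rfloor\Big\}.\tag{1.1}$$
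Our main result, Theorem 3.4, shows that
$$\beta-c_\ell\le\mathrm{App}^{-2}\le\beta\qquad\text{for }(\ell-1)m/2\le n\le\ell m,$$
and decides exactly when $\mathrm{App}^{-2}=\beta$. This range contains every space whose last dimension lies between half the product of the others and that product. Together with the case $n\ge\ell m$ from [12], it covers all third order spaces whose smallest dimension is $2$ or $3$. Table 1.2 summarizes the results.

**Table 1.1** Earlier results on $\mathrm{App}^{-2}$ for complex tensor spaces, $n_1\le\cdots\le n_d$

| tensor spaces | lower bounds | upper bounds |
|---|---|---|
| $\mathbb V_{\mathbb C}(d;n_1,\dots,n_d)$, $d\ge3$ | $n_1\cdots n_{d-1}/(100\,d\ln d)$ [11] | $n_1\cdots n_{d-1}$ [14] |
| the same, with $n_d\ge n_1\cdots n_{d-1}$ | $n_1\cdots n_{d-1}$ [12] | $n_1\cdots n_{d-1}$ [14] |
| $\mathbb V_{\mathbb C}(3;2,2,2)$ | $9/4$ [2] | $9/4$ [2] |
| $\mathbb V_{\mathbb C}(4;2,2,2,2)$ | $9/2$ [3] | $9/2$ [3] |

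**Table 1.2** Results of this paper on $\mathrm{App}^{-2}$

| tensor spaces | lower bounds | upper bounds |
|---|---|---|
| $\mathbb V_{\mathbb C}(d;n_1,\dots,n_{d-2},m,n)$, $(\ell-1)m/2\le n\le \ell m$ | $\beta-c_\ell$ | $\beta$ |
| the same, with $\ell m-n$ divisible by $\ell(\ell+1)/2$ | $\beta$ | $\beta$ |
| $\mathbb V_{\mathbb C}(3;2,m,n)$, $m\le n\le 2m$, $m+n$ divisible by $3$ | $2(m+n)/3$ | $2(m+n)/3$ |
| $\mathbb V_{\mathbb C}(3;3,m,n)$, $m\le n\le 3m$, $3m-n$ divisible by $6$ | $(3m+n)/2$ | $(3m+n)/2$ |
| $\mathbb V_{\mathbb C}\big(3;\ell,s\binom{\ell}{p},s\binom{\ell}{p+1}\big)$, $s\ge1$, $0\le p<\ell$ | $s\ell\binom{\ell-1}{p}$ | $s\ell\binom{\ell-1}{p}$ |

The orthogonal rank method of [10] cannot give these results, as Corollary 4.4 shows. We instead turn the problem into a count of the eigenvalues of a block-positive matrix, known in quantum information theory as an entanglement witness. The closest earlier result of this kind is the bound of Gurvits and Barnum [5] on the Frobenius norm of a bipartite block-positive matrix in terms of its trace. Other spectral properties are studied in [8, 15], and the swap matrix appears as an extremal example in [15]. Our proof uses two known tools: Kadison's inequality [9] and the formula for the purity of a state in terms of random local measurements [4]. The exterior multiplication tensors used as examples also occur in the work of Neal and Russo [13] on Hilbertian operator spaces.

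We write tensors as underlined letters, matrices and vectors as bold letters, and scalars as plain letters. The symbol $\mathbb V_{\mathbb C}(d;n_1,\dots,n_d)$ stands for $\bigotimes_{i=1}^d\mathbb C^{n_i}$, and $\mathbb V_{\mathbb R}$ is its real analogue. The standard basis vectors are $\mathbf e_a$. For Hermitian matrices, $\mathbf X\preceq\mathbf Y$ means that $\mathbf Y-\mathbf X$ is positive semidefinite.

Section 2 fixes the definitions and passes from tensors to block-positive matrices. Section 3 proves the eigenvalue count and the main theorem. Section 4 treats third order spaces, and Section 5 states what remains open.

## 2 Preliminaries

The spectral norm of $\underline A=(a_{i_1\cdots i_d})\in\mathbb V_{\mathbb C}$ is
$$\sigma_{\mathbb C}(\underline A)=\max_{\|\mathbf x^{(1)}\|=\cdots=\|\mathbf x^{(d)}\|=1}\Big|\sum a_{i_1\cdots i_d}\,x^{(1)}_{i_1}\cdots x^{(d)}_{i_d}\Big| .$$
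It equals the Frobenius norm of a best rank-1 approximation of $\underline A$. The best rank-1 approximation ratio is the minimum of $\sigma_{\mathbb C}(\underline A)/\|\underline A\|_F$ over $\underline A\ne\underline0$. Equivalently,
$$\mathrm{App}(\mathbb V_{\mathbb C})^{-2}=\max\{\|\underline A\|_F^2:\ \sigma_{\mathbb C}(\underline A)\le1\}.\tag{2.1}$$
A tensor is called *extremal* if it attains the ratio.

From now on $d\ge3$ and $n_1,\dots,n_{d-2}\ge2$, and the last two dimensions are denoted by $m$ and $n$. No ordering of the dimensions is assumed. We identify
$$\mathcal H=\mathbb C^{n_1}\otimes\cdots\otimes\mathbb C^{n_{d-2}}$$
with $\mathbb C^\ell$. A *product vector* in $\mathcal H$ has the form $\mathbf x^{(1)}\otimes\cdots\otimes\mathbf x^{(d-2)}$. A *product basis* is a tensor product of orthonormal bases of the factors.

Unfolding $\underline A$ along its last mode gives an $n\times\ell m$ matrix $\mathbf M$, which maps $\mathcal H\otimes\mathbb C^m$ to $\mathbb C^n$. We have $\|\mathbf M\|_F=\|\underline A\|_F$ and
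$$\sigma_{\mathbb C}(\underline A)=\max\|\mathbf M(\mathbf x\otimes\mathbf y)\|,\tag{2.2}$$
where $\mathbf x$ runs over the unit product vectors in $\mathcal H$ and $\mathbf y$ over the unit vectors in $\mathbb C^m$.

The *direct sum* of two tensors with the same first $d-2$ dimensions is block diagonal in the last two modes. By (2.2), its spectral norm is the larger of the two spectral norms. The squared Frobenius norms add.

For a matrix $\mathbf W=\sum_{a,b=1}^\ell\mathbf e_a\mathbf e_b^*\otimes\mathbf W_{ab}$ on $\mathcal H\otimes\mathbb C^m$ and a vector $\mathbf x\in\mathcal H$, define the $m\times m$ matrices
$$\mathbf W[\mathbf x]=\sum_{a,b}\overline{x_a}\,x_b\,\mathbf W_{ab},\qquad \operatorname{tr}_{\mathcal H}\mathbf W=\sum_a\mathbf W_{aa}.$$
For every orthonormal basis $\{\mathbf x_\alpha\}$ of $\mathcal H$ we have $\sum_\alpha\mathbf W[\mathbf x_\alpha]=\operatorname{tr}_{\mathcal H}\mathbf W$.

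**Definition 2.1.** A Hermitian matrix $\mathbf W$ on $\mathcal H\otimes\mathbb C^m$ is *block-positive* if $\mathbf W[\mathbf x]\succeq\mathbf 0$ for every product vector $\mathbf x\in\mathcal H$.

The basic example is the swap matrix $\mathbf F=\sum_{a,b}\mathbf e_a\mathbf e_b^*\otimes\mathbf e_b\mathbf e_a^*$ on $\mathcal H\otimes\mathbb C^\ell$, for which $\mathbf F[\mathbf x]=\mathbf x\mathbf x^*$. Its trace is $\ell$. Its eigenvalues are $\pm1$, and the eigenvalue $1$ has multiplicity $\ell(\ell+1)/2$. For $0\le j\le m/\ell$, let $\mathbf F_j$ denote the direct sum of $j$ copies of $\mathbf F$ and a zero block, relative to the splitting $\mathbb C^m=(\mathbb C^\ell)^j\oplus\mathbb C^{m-j\ell}$.

**Lemma 2.2.** *Let $\sigma_{\mathbb C}(\underline A)\le1$, and put $\mathbf W=\mathbf I-\mathbf M^*\mathbf M$. Then $\mathbf W$ is block-positive, $\operatorname{tr}\mathbf W=\ell m-\|\underline A\|_F^2$, and at least $\ell m-n$ eigenvalues of $\mathbf W$ equal $1$.*

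*Proof.* For a product vector $\mathbf x$, formula (2.2) gives
$$\mathbf y^*\mathbf W[\mathbf x]\mathbf y=\|\mathbf x\|^2\|\mathbf y\|^2-\|\mathbf M(\mathbf x\otimes\mathbf y)\|^2\ge0.$$
The trace formula is immediate. Finally, $\mathbf W$ is the identity on $\ker\mathbf M$, whose dimension is at least $\ell m-n$. □

We need two standard facts. First, if $\mathbf x$ is uniformly distributed on the unit sphere of $\mathbb C^p$, then
$$\mathbb E\,[\overline{x_a}\,x_b\,\overline{x_c}\,x_e]=\frac{\delta_{ab}\delta_{ce}+\delta_{ae}\delta_{bc}}{p(p+1)}.\tag{2.3}$$
The second is the structure theorem for Jordan homomorphisms, which is used only for the case of equality.

**Lemma 2.3** ([6, 17]). *Let $\Theta:\mathbb C^{p\times p}\to\mathbb C^{m\times m}$ be linear with $\Theta(\mathbf I)=\mathbf I$. Suppose that for every Hermitian $\mathbf X$, the matrix $\Theta(\mathbf X)$ is Hermitian and $\Theta(\mathbf X^2)=\Theta(\mathbf X)^2$. Then the center of the algebra generated by the range of $\Theta$ contains an orthogonal projection $\mathbf P$ such that $\mathbf X\mapsto\mathbf P\,\Theta(\mathbf X)$ preserves products and $\mathbf X\mapsto(\mathbf I-\mathbf P)\Theta(\mathbf X)$ reverses them.*

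## 3 The Best Rank-1 Approximation Ratio of a Complex Tensor Space

By Lemma 2.2, we must find how small the trace of a block-positive matrix can be when many of its eigenvalues equal $1$. The first subsection answers this question. The second constructs the extremal tensors and proves the main theorem.

### 3.1 The large eigenvalues of a block-positive matrix

We begin with a normalized matrix. The constant in the following lemma depends only on $\ell$, and not on the number or the sizes of the factors of $\mathcal H$.

**Lemma 3.1.** *Let $\mathbf W$ be block-positive with $\operatorname{tr}_{\mathcal H}\mathbf W=\mathbf I$. Then*
$$\operatorname{tr}_{\mathcal H}(\mathbf W^2)\preceq\ell\,\mathbf I.\tag{3.1}$$
*If equality holds, then for every product basis $\{\mathbf x_\alpha\}$ the matrices $\mathbf W[\mathbf x_\alpha]$ are mutually orthogonal projections.*

*Proof.* Let $\mathbf J_p$ be the $p\times p$ matrix of ones, and define the real $\ell\times\ell$ matrix
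$$\mathbf C=\bigotimes_{i=1}^{d-2}\big((n_i+1)\mathbf I-\mathbf J_{n_i}\big).$$
The $i$th factor has eigenvalues $1$ and $n_i+1$, and its diagonal entries equal $n_i$. Hence $\mathbf C$ is positive definite and $C_{\alpha\alpha}=\ell$ for all $\alpha$.

Choose a random product basis $\{\mathbf x_\alpha\}$ by taking independent Haar distributed orthonormal bases of the factors. We first verify the identity of [4]: for all $\ell\times\ell$ matrices $\mathbf X$ and $\mathbf Y$,
$$\mathbb E\sum_{\alpha,\alpha'}C_{\alpha\alpha'}\,(\mathbf x_\alpha^*\mathbf X\mathbf x_\alpha)(\mathbf x_{\alpha'}^*\mathbf Y\mathbf x_{\alpha'})=\operatorname{tr}(\mathbf X\mathbf Y).\tag{3.2}$$
Both sides are bilinear, and both factor when $\mathbf X$ and $\mathbf Y$ are tensor products. It therefore suffices to treat a single factor, of dimension $p$. By (2.3), the left side is then
$$(p+1)\,p\cdot\frac{\operatorname{tr}\mathbf X\operatorname{tr}\mathbf Y+\operatorname{tr}(\mathbf X\mathbf Y)}{p(p+1)}-\operatorname{tr}\mathbf X\operatorname{tr}\mathbf Y=\operatorname{tr}(\mathbf X\mathbf Y).$$

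Put $\mathbf E_\alpha=\mathbf W[\mathbf x_\alpha]$. Applying (3.2) to the matrices $\mathbf e_a\mathbf e_b^*$ in the expansion of $\mathbf W$ gives
$$\operatorname{tr}_{\mathcal H}(\mathbf W^2)=\mathbb E\sum_{\alpha,\alpha'}C_{\alpha\alpha'}\mathbf E_\alpha\mathbf E_{\alpha'}.\tag{3.3}$$

Now fix the basis. We have $\mathbf E_\alpha\succeq\mathbf 0$ and $\sum_\alpha\mathbf E_\alpha=\mathbf I$. For $\mathbf c\in\mathbb R^\ell$, put $\mathbf E(\mathbf c)=\sum_\alpha c_\alpha\mathbf E_\alpha$. Expanding the middle expression below gives Kadison's inequality in the form
$$\sum_\alpha c_\alpha^2\mathbf E_\alpha-\mathbf E(\mathbf c)^2=\sum_\alpha\big(c_\alpha\mathbf I-\mathbf E(\mathbf c)\big)\,\mathbf E_\alpha\,\big(c_\alpha\mathbf I-\mathbf E(\mathbf c)\big)\succeq\mathbf 0.\tag{3.4}$$
Write $\mathbf C=\sum_{t=1}^\ell\mathbf c_t\mathbf c_t^T$, where $\mathbf c_1,\dots,\mathbf c_\ell$ is a basis of $\mathbb R^\ell$. Summing (3.4) over these vectors yields
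$$\ell\,\mathbf I-\sum_{\alpha,\alpha'}C_{\alpha\alpha'}\mathbf E_\alpha\mathbf E_{\alpha'}\succeq\mathbf 0.\tag{3.5}$$
Together with (3.3), this proves (3.1).

Suppose that equality holds in (3.1). The left side of (3.5) is positive semidefinite, depends continuously on the basis, and has mean zero. Hence it vanishes for every product basis. By (3.4),
$$\mathbf E_\alpha\big(c_\alpha\mathbf I-\mathbf E(\mathbf c)\big)=\mathbf 0$$
for all $\alpha$ and for $\mathbf c=\mathbf c_1,\dots,\mathbf c_\ell$. By linearity this holds for every $\mathbf c\in\mathbb R^\ell$. Taking $\mathbf c=\mathbf e_{\alpha'}$ gives $\mathbf E_\alpha\mathbf E_{\alpha'}=\delta_{\alpha\alpha'}\mathbf E_\alpha$. □

An arbitrary block-positive matrix can be normalized by a congruence, but a congruence changes its eigenvalues. We therefore work with the dimension of a subspace on which one Hermitian form dominates another, since congruences preserve this dimension.

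**Theorem 3.2.** *Let $\mathbf W$ be a block-positive matrix on $\mathcal H\otimes\mathbb C^m$ with at least $k$ eigenvalues, counted with multiplicity, in $[1,\infty)$. Then*
$$k\le\frac{\ell+1}{2}\operatorname{tr}\mathbf W.\tag{3.6}$$
*Equality holds if and only if $k=j\ell(\ell+1)/2$ and $\mathbf W=(\mathbf I\otimes\mathbf U)^*\mathbf F_j(\mathbf I\otimes\mathbf U)$ for an integer $0\le j\le m/\ell$ and a unitary matrix $\mathbf U$.*

*Proof.* Put $\mathbf N=\operatorname{tr}_{\mathcal H}\mathbf W$. Then $\mathbf N\succeq\mathbf 0$ and $\operatorname{tr}\mathbf N=\operatorname{tr}\mathbf W$. The proof has three steps.

(I) *Reduction to invertible $\mathbf N$.* Let $\mathbf N\mathbf y=\mathbf 0$. Every unit product vector $\mathbf x$ belongs to a product basis, so $\mathbf 0\preceq\mathbf W[\mathbf x]\preceq\mathbf N$. Hence $\mathbf W[\mathbf x]\mathbf y=\mathbf 0$. The matrices $\mathbf x\mathbf x^*$, with $\mathbf x$ a product vector, span $\mathbb C^{\ell\times\ell}$. It follows that $\mathbf W_{ab}\mathbf y=\mathbf 0$ for all $a,b$.

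Thus $\mathbf W$ is the direct sum of a zero block and its restriction to $\mathcal H\otimes\operatorname{range}\mathbf N$. The case $\mathbf W=\mathbf 0$ is trivial. Otherwise we discard the zero block and assume that $\mathbf N$ is positive definite.

(II) *The inequality.* For an $m\times m$ matrix $\mathbf B$, write $\hat{\mathbf B}=\mathbf I\otimes\mathbf B$. Define
$$\mathbf Z=(\mathbf I+\hat{\mathbf N})^{-1/2}(\mathbf W+\hat{\mathbf N})(\mathbf I+\hat{\mathbf N})^{-1/2}.$$
By assumption, there is a $k$-dimensional subspace on which $\mathbf v^*\mathbf W\mathbf v\ge\mathbf v^*\mathbf v$. For $\mathbf v$ in this subspace and $\mathbf u=(\mathbf I+\hat{\mathbf N})^{1/2}\mathbf v$,
$$\mathbf u^*\mathbf Z\mathbf u=\mathbf v^*(\mathbf W+\hat{\mathbf N})\mathbf v\ge\mathbf v^*(\mathbf I+\hat{\mathbf N})\mathbf v=\mathbf u^*\mathbf u.$$
By the Courant–Fischer theorem, $\mathbf Z$ has at least $k$ eigenvalues in $[1,\infty)$. Therefore $k\le\operatorname{tr}\mathbf Z^2$.

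To estimate this trace, put
$$\mathbf W_0=\hat{\mathbf N}^{-1/2}\mathbf W\hat{\mathbf N}^{-1/2},\qquad\mathbf Y=\mathbf W_0+\mathbf I,\qquad\mathbf D=\mathbf N(\mathbf I+\mathbf N)^{-1}.$$
Then $\mathbf Z=\hat{\mathbf D}^{1/2}\mathbf Y\hat{\mathbf D}^{1/2}$. The matrix $\mathbf W_0$ is block-positive and $\operatorname{tr}_{\mathcal H}\mathbf W_0=\mathbf I$, so Lemma 3.1 gives
$$\operatorname{tr}_{\mathcal H}(\mathbf Y^2)=\operatorname{tr}_{\mathcal H}(\mathbf W_0^2)+(2+\ell)\mathbf I\preceq2(\ell+1)\mathbf I.$$
Moreover,
$$\operatorname{tr}(\hat{\mathbf D}^2\mathbf Y^2)-\operatorname{tr}(\hat{\mathbf D}\mathbf Y\hat{\mathbf D}\mathbf Y)=\tfrac12\|\hat{\mathbf D}\mathbf Y-\mathbf Y\hat{\mathbf D}\|_F^2\ge0.$$
Finally, each eigenvalue $\theta>0$ of $\mathbf N$ satisfies $\theta^2/(1+\theta)^2\le\theta/4$, with equality only for $\theta=1$. Combining these facts, we obtain
$$k\le\operatorname{tr}\mathbf Z^2\le\operatorname{tr}\big(\mathbf D^2\operatorname{tr}_{\mathcal H}(\mathbf Y^2)\big)\le2(\ell+1)\operatorname{tr}\mathbf D^2\le\frac{\ell+1}{2}\operatorname{tr}\mathbf N.\tag{3.7}$$
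This is (3.6).

(III) *The case of equality.* The matrices in the statement clearly give equality. Conversely, suppose that equality holds throughout (3.7). We draw three conclusions.

- The last equality gives $\mathbf N=\mathbf I$. Hence $\mathbf W_0=\mathbf W$ and $\mathbf Z=(\mathbf W+\mathbf I)/2$.
- The first equality shows that the eigenvalues of $\mathbf Z$ lie in $\{0,1\}$. Hence $\mathbf W\preceq\mathbf I$.
- The third equality gives equality in (3.1). Hence the matrices $\mathbf W[\mathbf x_\alpha]$ are mutually orthogonal projections for every product basis.

Define a linear map $\Theta$ by $\Theta(\mathbf e_b\mathbf e_a^*)=\mathbf W_{ab}$, so that $\Theta(\mathbf x\mathbf x^*)=\mathbf W[\mathbf x]$. Let $\Theta_i(\mathbf X)=\Theta(\mathbf I\otimes\cdots\otimes\mathbf X\otimes\cdots\otimes\mathbf I)$, with $\mathbf X$ in position $i$. Given Hermitian matrices $\mathbf X_1,\dots,\mathbf X_{d-2}$, choose a product basis of their eigenvectors. If $\lambda_{i,1},\dots,\lambda_{i,n_i}$ are the eigenvalues of $\mathbf X_i$, then
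$$\Theta_i(\mathbf X_i)=\sum_\alpha\lambda_{i,\alpha_i}\mathbf W[\mathbf x_\alpha].$$
Since the $\mathbf W[\mathbf x_\alpha]$ are mutually orthogonal projections, each $\Theta_i$ satisfies the assumptions of Lemma 2.3. For the same reason, the ranges of different $\Theta_i$ commute, and
$$\Theta(\mathbf X_1\otimes\cdots\otimes\mathbf X_{d-2})=\Theta_1(\mathbf X_1)\cdots\Theta_{d-2}(\mathbf X_{d-2}).$$
By multilinearity, this formula holds for arbitrary matrices $\mathbf X_i$.

Let $\mathbf P_i$ be the projection that Lemma 2.3 provides for $\Theta_i$. These projections commute with each other and with the range of $\Theta$. They split the space into invariant subspaces indexed by the subsets $S\subseteq\{1,\dots,d-2\}$. On the subspace indexed by $S$, the map $\Theta_i$ reverses products for $i\in S$ and preserves them for $i\notin S$.

Suppose that this subspace is nonzero. On it, the composition of $\Theta$ with transposition of the factors in $S$ is a unital $*$-representation of $\mathbb C^{\ell\times\ell}$. Such a representation is unitarily equivalent to a multiple of the standard one. The corresponding block of $\mathbf W$ is therefore a direct sum of copies of $\bigotimes_i\mathbf G_i$. Here $\mathbf G_i$ is the swap matrix on $\mathbb C^{n_i}\otimes\mathbb C^{n_i}$ for $i\notin S$, while for $i\in S$,
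$$\mathbf G_i=\mathbf w_i\mathbf w_i^*,\qquad \mathbf w_i=\sum_{a=1}^{n_i}\mathbf e_a\otimes\mathbf e_a.$$
This block has the eigenvalue $\prod_{i\in S}n_i$. Since $\mathbf W\preceq\mathbf I$ and all $n_i\ge2$, the set $S$ must be empty.

Thus $\mathbf W$ is a direct sum of some number $j$ of copies of $\mathbf F$, after a unitary change of basis in the last factor. Restoring the zero block gives the stated form. Since $\operatorname{tr}\mathbf W=j\ell$, equality in (3.6) gives $k=j\ell(\ell+1)/2$. □

### 3.2 The bounds for the best rank-1 approximation ratio

The following tensors will show that Theorem 3.2 gives the right answer for the ratio.

**Example 3.3.** For $\mathbf x,\mathbf y\in\mathbb C^\ell$, let $\mathbf x\wedge\mathbf y$ be the vector with coordinates $x_ay_b-x_by_a$, $a<b$. Then
$$\|\mathbf x\wedge\mathbf y\|^2=\|\mathbf x\|^2\|\mathbf y\|^2-|\mathbf x^*\mathbf y|^2.$$
Fix an integer $0\le t\le m$, and write $t=j\ell+r$ with $0\le r<\ell$. Split $\mathbf y\in\mathbb C^m$ into $j$ blocks $\mathbf y_1,\dots,\mathbf y_j$ of length $\ell$, a block $\mathbf y'$ of length $r$, and a block $\mathbf y''$ of length $m-t$. Extend $\mathbf y'$ by zeros to a vector in $\mathbb C^\ell$. Let $\underline E_t$ be the tensor whose unfolding is
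$$\mathbf x\otimes\mathbf y\ \longmapsto\ (\mathbf x\wedge\mathbf y_1,\ \dots,\ \mathbf x\wedge\mathbf y_j,\ \mathbf x\wedge\mathbf y',\ \mathbf x\otimes\mathbf y''),\tag{3.8}$$
where coordinates that vanish identically are omitted.

The right side of (3.8) has norm at most $\|\mathbf x\|\|\mathbf y\|$, so $\sigma_{\mathbb C}(\underline E_t)\le1$. Each of the $\ell m$ products $x_ay_b$ occurs in (3.8) exactly once, with coefficient $\pm1$, except for $t$ products that do not occur. Hence
$$\|\underline E_t\|_F^2=\ell m-t.$$
The number of coordinates containing two products is
$$g(t)=j\binom\ell2+\binom r2=\frac{(\ell-1)t-r(\ell-r)}{2},\tag{3.9}$$
and every other coordinate contains one. The last dimension of $\underline E_t$ is therefore $\ell m-t-g(t)$.

When $t=j\ell$, this dimension equals $\ell m-j\ell(\ell+1)/2$, and the unfolding $\mathbf M$ of $\underline E_t$ satisfies $\mathbf I-\mathbf M^*\mathbf M=\mathbf F_j$.

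We can now prove the main result. Recall $\beta$ and $c_\ell$ from (1.1).

**Theorem 3.4.** *Let $d\ge3$, $n_1,\dots,n_{d-2}\ge2$, $\ell=n_1\cdots n_{d-2}$ and $1\le n\le\ell m$. Let $\mathbb V_{\mathbb C}=\mathbb V_{\mathbb C}(d;n_1,\dots,n_{d-2},m,n)$.*

*(i) The ratio satisfies*
$$\mathrm{App}(\mathbb V_{\mathbb C})\ \ge\ \frac1{\sqrt\beta}=\sqrt{\frac{\ell+1}{\ell(\ell-1)m+2n}}.\tag{3.10}$$

*(ii) Equality holds in (3.10) if and only if $n\ge(\ell-1)m/2$ and $\ell m-n=j\ell(\ell+1)/2$ for an integer $j$. In that case every extremal tensor is obtained from $\underline E_{j\ell}$ by scaling and by unitary transformations of the last two modes.*

*(iii) If $n\ge(\ell-1)m/2$, then*
$$\beta-c_\ell\ \le\ \mathrm{App}(\mathbb V_{\mathbb C})^{-2}\ \le\ \beta .$$

*Proof.* Put $k=\ell m-n$ and $\tau=2k/(\ell+1)$. Then
$$\beta=\ell m-\tau=n+\frac{\ell-1}{2}\,\tau,\tag{3.11}$$
and the condition $n\ge(\ell-1)m/2$ is equivalent to $\tau\le m$.

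(i) Let $\sigma_{\mathbb C}(\underline A)\le1$. By Lemma 2.2 and Theorem 3.2,
$$\ell m-\|\underline A\|_F^2=\operatorname{tr}\mathbf W\ge\tau.$$
Hence $\|\underline A\|_F^2\le\beta$, and (3.10) follows from (2.1).

(ii) Suppose that the two conditions hold. Then $\tau=j\ell\le m$. By Example 3.3, the tensor $\underline E_{j\ell}$ has last dimension $n$, spectral norm at most $1$, and squared Frobenius norm $\beta$. Hence equality holds in (3.10).

Conversely, suppose that equality holds. Let $\underline A$ be an extremal tensor, scaled so that $\sigma_{\mathbb C}(\underline A)=1$. Then $\|\underline A\|_F^2=\beta$, so $\mathbf W=\mathbf I-\mathbf M^*\mathbf M$ gives equality in (3.6). By Theorem 3.2, $k=j\ell(\ell+1)/2$ with $\tau=j\ell\le m$, which gives the two conditions. The same theorem gives
$$\mathbf M^*\mathbf M=(\mathbf I\otimes\mathbf U)^*\,\mathbf M_0^*\mathbf M_0\,(\mathbf I\otimes\mathbf U),$$
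where $\mathbf M_0$ is the unfolding of $\underline E_{j\ell}$. Both $\mathbf M$ and $\mathbf M_0$ have $n$ rows. Therefore $\mathbf M=\mathbf V\mathbf M_0(\mathbf I\otimes\mathbf U)$ for a unitary matrix $\mathbf V$.

(iii) Take $t=\lceil\tau\rceil$, so that $t\le m$. By (3.9), $g(t)\le(\ell-1)m/2\le n$.

If the last dimension of $\underline E_t$ is at most $n$, we append zero slices. Otherwise we keep the $g(t)$ coordinates of (3.8) that contain two products, together with $n-g(t)$ of the others. Neither operation increases the spectral norm. Hence
$$\mathrm{App}(\mathbb V_{\mathbb C})^{-2}\ge\min\{\ell m-t,\ n+g(t)\}.\tag{3.12}$$
By (3.9) and (3.11),
$$\ell m-t>\beta-1,\qquad n+g(t)\ge\beta-\frac{r(\ell-r)}2\ge\beta-\frac12\Big\lfloor\frac{\ell^2}4\Big\rfloor .$$
This proves the left inequality. The right one is (i). □

**Remark 3.5.** Since $\beta=\ell m-2(\ell m-n)/(\ell+1)$, the bound (3.10) is strictly larger than $1/\sqrt{\ell m}$ whenever $n<\ell m$. The exact values in (ii) do not depend on how $\ell$ factors. For example,
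$$\mathrm{App}(\mathbb V_{\mathbb C}(4;2,2,4,6))=\mathrm{App}(\mathbb V_{\mathbb C}(3;4,4,6))=1/\sqrt{12}.$$
This is not automatic, because splitting a mode into two shrinks the set of rank-1 tensors.

## 4 The Best Rank-1 Approximation Ratio of a Third Order Complex Tensor Space

In this section $d=3$, so that $\ell$ is the first dimension. For $\ell\le3$, the condition $n\ge(\ell-1)m/2$ follows from $n\ge m$, and $c_\ell=1$. For $n\ge\ell m$ the ratio is $1/\sqrt{\ell m}$ by [12]. The next corollary, which is immediate from Theorem 3.4, covers all other spaces with smallest dimension $2$ or $3$.

**Corollary 4.1.** *(i) If $m\le n\le2m$, then*
$$\frac{2(m+n)}3-1\le\mathrm{App}(\mathbb V_{\mathbb C}(3;2,m,n))^{-2}\le\frac{2(m+n)}3,$$
*and the upper bound is attained if and only if $3$ divides $m+n$.*

*(ii) If $m\le n\le3m$, then*
$$\frac{3m+n}2-1\le\mathrm{App}(\mathbb V_{\mathbb C}(3;3,m,n))^{-2}\le\frac{3m+n}2,$$
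*and the upper bound is attained if and only if $6$ divides $3m-n$.*

**Remark 4.2.** In (i), the error $1$ can be replaced by $5/12$. If $2m-n=3j+1$, then (3.12) with $t=2j+1$ gives the error $1/3$.

If $2m-n=3j+2$, take a $2\times2\times2$ tensor with spectral norm $1$ and squared Frobenius norm $9/4$, which exists by [2]. Form its direct sum with the tensor $\underline E_{2j}$ of size $2\times(m-2)\times(n-2)$. The result has spectral norm $1$ and squared Frobenius norm
$$\frac94+\frac{2(m+n-4)}3=\frac{2(m+n)}3-\frac5{12}.$$

For $\ell=m=n=3$, the tensor $\underline E_3$ is the cross product, up to the order and signs of its coordinates. Theorem 3.4 thus confirms the numerical finding of [16] and adds uniqueness.

**Corollary 4.3.** *We have $\mathrm{App}(\mathbb V_{\mathbb C}(3;3,3,3))=1/\sqrt6$. Up to scaling and unitary transformations of the modes, the totally antisymmetric tensor is the only extremal tensor.*

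We next compare with the method of [10]. The orthogonal rank of a tensor is the least number of mutually orthogonal rank-1 tensors that sum to it. If $\rho$ is the maximal orthogonal rank in a space, then $\mathrm{App}\ge1/\sqrt\rho$. Kong and Meng proved that equality holds for the real $2\times n\times n$ spaces. Over the complex field it fails even asymptotically.

**Corollary 4.4.** *Let $\rho_n$ be the maximal orthogonal rank of $\mathbb V_{\mathbb C}(3;2,n,n)$. Then*
$$\lim_{n\to\infty}\frac{\mathrm{App}(\mathbb V_{\mathbb C}(3;2,n,n))}{\mathrm{App}(\mathbb V_{\mathbb R}(3;2,n,n))}=\sqrt{\frac32},\qquad\liminf_{n\to\infty}\ \rho_n\,\mathrm{App}(\mathbb V_{\mathbb C}(3;2,n,n))^2\ge\frac98 .$$

*Proof.* By Corollary 4.1, $\mathrm{App}^{-2}=4n/3+O(1)$ over the complex field. By [10], $\mathrm{App}^{-2}=2n+O(1)$ over the real field. This gives the first limit.

The maximal rank of a complex $2\times n\times n$ tensor is $\lfloor3n/2\rfloor$ [7]. The orthogonal rank is at least the rank, so $\rho_n\ge\lfloor3n/2\rfloor$. This gives the second statement. □

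It remains to consider $\ell\ge4$ and $m\le n<(\ell-1)m/2$. Here a fourth moment argument gives a bound that is attained at special pairs $(m,n)$, and is nearly attained for all large $m$.

**Theorem 4.5.** *Let $\ell\ge2$, $\mathbb V_{\mathbb C}=\mathbb V_{\mathbb C}(3;\ell,m,n)$ and $\gamma=(\ell+1)mn/(m+n)$.*

*(i) We have $\mathrm{App}(\mathbb V_{\mathbb C})^{-2}\le\gamma$.*

*(ii) Equality holds if $m=s\binom\ell p$ and $n=s\binom\ell{p+1}$ for integers $s\ge1$ and $0\le p<\ell$.*

*(iii) If $\ell\ge4$ and $m\le n\le(\ell-1)m/2$, then*
$$\mathrm{App}(\mathbb V_{\mathbb C})^{-2}\ge\Big(1-\frac1{8(\ell-1)}\Big)\gamma-\ell\,2^{\ell-1}.$$

*Proof.* (i) Let $\sigma_{\mathbb C}(\underline A)\le1$ and $f=\|\underline A\|_F^2>0$. Let $\mathbf A_1,\dots,\mathbf A_\ell$ be the $n\times m$ slices of $\underline A$, and put
$$\mathbf A(\mathbf x)=\sum_a x_a\mathbf A_a,\qquad\mathbf R=\sum_a\mathbf A_a^*\mathbf A_a,\qquad\mathbf S=\sum_a\mathbf A_a\mathbf A_a^*.$$
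For a uniformly distributed unit vector $\mathbf x$, the matrix $\mathbf A(\mathbf x)$ is a contraction. Using (2.3),
$$\frac{\operatorname{tr}\mathbf R^2+\operatorname{tr}\mathbf S^2}{\ell(\ell+1)}=\mathbb E\operatorname{tr}\big[(\mathbf A(\mathbf x)^*\mathbf A(\mathbf x))^2\big]\le\mathbb E\operatorname{tr}\big[\mathbf A(\mathbf x)^*\mathbf A(\mathbf x)\big]=\frac f\ell .$$
Both $\mathbf R$ and $\mathbf S$ have trace $f$, so $\operatorname{tr}\mathbf R^2\ge f^2/m$ and $\operatorname{tr}\mathbf S^2\ge f^2/n$. Hence $f\le\gamma$.

(ii) Let $\underline T_p$ be the tensor of the exterior multiplication $\mathbb C^\ell\times\Lambda^p\mathbb C^\ell\to\Lambda^{p+1}\mathbb C^\ell$. For a unit vector $\mathbf x$, multiplication by $\mathbf x$ is a partial isometry of rank $\binom{\ell-1}p$. This is seen in an orthonormal basis that contains $\mathbf x$. Thus $\sigma_{\mathbb C}(\underline T_p)=1$ and
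$$f_p:=\|\underline T_p\|_F^2=\ell\binom{\ell-1}p.$$
With $m_p=\binom\ell p$ and $n_p=\binom\ell{p+1}$, we have
$$\frac{m_p}{m_p+n_p}=\frac{p+1}{\ell+1},\qquad f_p=\frac{m_p+n_p}{\ell+1}\,(p+1)(\ell-p)=\frac{(\ell+1)m_pn_p}{m_p+n_p}.\tag{4.1}$$
The direct sum of $s$ copies of $\underline T_p$ therefore attains $\gamma$.

(iii) Put $z=(\ell+1)m/(m+n)$. Then $2\le z\le(\ell+1)/2$ and
$$\gamma=\frac{m+n}{\ell+1}\,z(\ell+1-z).$$
Write $z=p+w$ with $p$ an integer and $0\le w<1$. Define real numbers $u,v\ge0$ by
$$u\,(m_{p-1}+n_{p-1})=(1-w)(m+n),\qquad v\,(m_p+n_p)=w\,(m+n).$$
By (4.1), we have $(m,n)=u\,(m_{p-1},n_{p-1})+v\,(m_p,n_p)$ and
$$uf_{p-1}+vf_p=\frac{m+n}{\ell+1}\big(z(\ell+1-z)-w(1-w)\big)\ge\Big(1-\frac1{8(\ell-1)}\Big)\gamma .$$
The last step uses $w(1-w)\le1/4$ and $z(\ell+1-z)\ge2(\ell-1)$.

The direct sum of $\lfloor u\rfloor$ copies of $\underline T_{p-1}$ and $\lfloor v\rfloor$ copies of $\underline T_p$, padded with zeros, lies in $\mathbb V_{\mathbb C}$ and has spectral norm at most $1$. Rounding $u$ and $v$ lowers the squared Frobenius norm by at most $f_{p-1}+f_p\le\ell\,2^{\ell-1}$. This proves (iii). □

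## 5 Conclusions

A sharp count of the large eigenvalues of a block-positive matrix yields the lower bound (3.10) for complex tensor spaces of every order $d\ge3$. In the range $(\ell-1)m/2\le n\le\ell m$, this bound determines $\mathrm{App}^{-2}$ up to a constant depending only on $\ell$. It is exact precisely when $\ell(\ell+1)/2$ divides $\ell m-n$, and the extremal tensor is then essentially unique.

Two questions are not settled here. The first is the exact value in this range when the divisibility condition fails. The second concerns third order spaces with $\ell\ge4$ and $m\le n<(\ell-1)m/2$. For fixed $\ell$ and large $m$, the two bounds of Theorem 4.5 on $\mathrm{App}^{-2}$ agree up to a factor of $23/24-o(1)$ or better. We expect that direct sums of $\underline T_{p-1}$ and $\underline T_p$ are optimal there up to a bounded error, as Theorem 3.4 proves for $p=1$.
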